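# The Minimax Risk of Subspace Estimation in Low-Rank Structured Elliptical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the principal subspace of a complex elliptical distribution whose scatter matrix is the identity plus a matrix of rank $k$, from $n$ samples in dimension $p$. Bouchard, Breloy, Ginolhac, Renaux and Pascal gave an intrinsic Cramér-Rao bound for this problem, for unbiased estimators and with curvature neglected. We remove both restrictions and determine the minimax risk for the Grassmann distance up to a factor $1+o(1)$. The formula holds for $k=o(\min(n,p))$, with no condition on $p/n$ or on the signal eigenvalues. It holds throughout this range if and only if the Fisher coefficient of the density generator tends to one, as it does for all compound Gaussian laws. A closed-form estimator that uses neither the generator nor the eigenvalues attains it, including when $n<p$. We also prove a version of the total error bound conjectured by the same authors, with an explicit curvature correction.

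## I. Introduction

Complex elliptically symmetric distributions are a standard model for heavy-tailed multivariate data [2]. When a few sources are observed in white noise, the scatter matrix is
$$R=I_p+U\Sigma U^H,\qquad U^HU=I_k,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)\succ0,$$
and one wants to estimate $\operatorname{span}(U)$. The natural error is the squared Grassmann distance $\|\Theta\|_F^2$, where $\Theta$ holds the principal angles between the true and estimated subspaces.

Set $q=p-k\ge1$ and $\gamma=q/n$. Extending the Gaussian analysis of Smith [3], Bouchard *et al.* [1, Sec. V-C] obtained
$$\mathbb E\|\Theta\|_F^2\ \ge\ \sum_{i=1}^k b_i,\qquad b_i=\frac{\gamma(1+\sigma_i)}{\alpha\sigma_i^2},\tag{1}$$
for unbiased estimators and up to curvature terms. Here $\alpha$, written $\alpha^{++}$ in [1], depends only on the density generator $g$. This bound is accurate when $n\to\infty$ with everything else fixed. When $n$ is comparable to $p$, it can be too small or too large (Section V).

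For Gaussian data, the minimax rate is known up to constants [4], [5], and Wahl [6], [7] proved finite-sample bounds of van Trees type. The angles of sample eigenvectors undergo the Baik-Ben Arous-Péché transition [8], [9]; see [10]–[12] for other asymptotic regimes. Exact Bayes errors under Gaussian noise are known for fixed rank [13], [14] and, in the symmetric additive model, for sublinear rank [15], [16]. For elliptical data, [17] and [18] analyze particular robust estimators and tests when $p\asymp n$. To our knowledge, none of these works gives the exact optimal risk for a general generator, or a relative approximation that is uniform in the rank, aspect ratio and signal strength.

Define the minimax risk
$$\mathcal R=\inf_{\widehat U}\sup_U\mathbb E\|\Theta\|_F^2,$$
where estimators may be biased or randomized and may use $g$ and $\Sigma$. Let
$$\mathcal A=\sum_{i=1}^k\arctan^2\sqrt{b_i},\qquad \mathcal B=\sum_{i=1}^k\arcsin^2\sqrt{\rho_i},\qquad \rho_i=\min\Big\{1,\frac{\gamma(1+\sigma_i)}{\sigma_i(\sigma_i+\gamma)}\Big\}.$$
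The number $\rho_i$ is the limiting squared sine for one spike in Gaussian principal component analysis [9].

**Theorem.** *Let $g$ be regular in the sense of Section II-A, and let $\varepsilon=k/p+|\alpha-1|$.*

*(i) There is an absolute constant $C$ such that, for all $n,p,k,\Sigma$ and $g$,*
$$\mathcal R\ \ge\ \max\Big\{\frac{\mathcal A}{(1+\sqrt{\mathcal A/q})^2},\ \ (1-C\varepsilon^{1/48})\,\mathcal B\Big\}.$$

*(ii) Along any sequence of models with $k/\min(n,p)\to0$, the estimator of Definition 1 has risk at most $(1+o(1))\mathcal B$.*

*(iii) Fix a sequence of triples $(p,k,g)$ with $p\to\infty$. Then $\mathcal R/\mathcal B\to1$ for every sequence $(n,\Sigma)$ with $k/n\to0$ if and only if $\varepsilon\to0$.*

The work has three parts.

### A. An optimal robust estimator

We divide each sample by its distance to the span of a few other samples, and then take leading eigenvectors. Radial normalization goes back to Tyler [19], and a pilot-based version appears in [20]. The normalization used here is designed so that arbitrarily strong spikes do not distort the weights. Its analysis uses the usual resolvent form of outlier eigenvectors [9], [21], with errors controlled relative to each $\rho_i$.

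### B. Lower bounds for all estimators

The first bound in (i) comes from an integration by parts in the parameter. It is an elliptical, geodesic counterpart of the uniform-prior argument of [7], and it recovers (1) as $n\to\infty$.

The sharp bound needs a second integration by parts, in the data, along the ellipsoids on which the density is constant. This step removes the generator from the leading term. Posterior replicas and the use of a weak Gaussian side observation are borrowed from high-dimensional Bayesian inference [13], [22].

### C. The total error

In [1], a bound is also conjectured for a divergence that measures the error on both $U$ and $\Sigma$. Corollary 2 proves it on average over $U$, with an explicit curvature correction and with unbiasedness required only for $\Sigma$.

## II. Background

### A. Complex elliptically symmetric distributions

The samples $x_1,\dots,x_n\in\mathbb C^p$ are independent, with density proportional to $g(x^HR^{-1}x)$. Equivalently, $R^{-1/2}x=\sqrt Q\,\omega$, where $\omega$ is uniform on the unit sphere and independent of $Q$. Put
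$$\phi=-g'/g,\qquad \chi=Q\phi(Q),\qquad \alpha=\frac{\mathbb E\chi^2}{p(p+1)}.$$
We call $g$ *regular* if it is positive and $C^1$ on $(0,\infty)$ and $\alpha<\infty$. No moment of $x$ is assumed.

The density of $\log Q$ has logarithmic derivative $p-\chi$. Hence $\mathbb E\chi=p$, and $\operatorname{Var}\chi$ is the Fisher information of $\log Q$. In particular, $\alpha\ge p/(p+1)$.

This information equals $p$ for Gaussian data and does not increase under convolution. Every compound Gaussian law, such as a Student or $K$-distribution, therefore has $|\alpha-1|\le1/(p+1)$.

### B. Low-rank model and error measure

Let $u_i$ be the columns of $U$, and write
$$\lambda_i=1+\sigma_i,\quad \kappa_i=\sigma_i/\lambda_i,\quad \Pi=I-UU^H,\quad \widehat P=\widehat U\widehat U^H,\quad \widehat\Pi=I-\widehat P .$$
Then $\|\Theta\|_F^2=\operatorname{tr}\psi(U^H\widehat\Pi U)$, where $\psi(x)=\arcsin^2\sqrt x$.

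The power series of $\psi$ has nonnegative coefficients. Thus $\psi$ is convex, $x\le\psi(x)\le\pi^2x/4$, and $s\mapsto\log\psi(e^s)$ is convex. By the last property, $\psi((1-t)x)/\psi(x)$ is smallest at $x=1$. For $0<t<1$ and $x,y\in[0,1]$, this gives
$$\psi((1-t)x)\ge(1-\sqrt t)^2\psi(x),\qquad \psi(x)\le\frac{\psi(y)}{(1-\sqrt t)^2}+\frac3t(x-y)_+ .\tag{2}$$
For the second inequality, separate the cases $y\ge(1-t)x$ and $y<(1-t)x$.

One can rotate the data by an independent Haar unitary matrix, apply any estimator, and rotate back. Hence $\mathcal R$ is also the smallest average risk for $U$ uniform on the Stiefel manifold. For this average, convexity gives
$$\mathbb E\|\Theta\|_F^2\ge\sum_i\psi(e_i),\qquad e_i=\mathbb E\,u_i^H\widehat\Pi u_i.\tag{3}$$

## III. Robust subspace estimation

### A. The estimator

**Definition 1.** Let $N=\min(n,p)$, $m=\lceil\sqrt{kN}\rceil$, $L=\lceil n/p\rceil$ and $\nu=\lfloor n/L\rfloor-m$. Form $L$ disjoint groups, each with $m$ *pilot* samples and $\nu$ *active* samples. For an active sample $x_j$, let $D_j$ be its squared distance to the span of the pilots of its group. The estimate is the span of the $k$ leading eigenvectors of
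$$S=\sum_{j\ \mathrm{active}}\frac{x_jx_j^H}{D_j},$$
with ties broken uniformly at random.

The matrix $S$ is unchanged when individual samples are rescaled. We may therefore assume that $x_j=R^{1/2}\xi_j$ with $\xi_j$ standard complex Gaussian.

Throughout this section, $k/N\to0$. Then $k\ll m\ll N$, $\nu\asymp N$ and $L\nu/n\to1$. By (2), replacing $n$ with $L\nu$ changes $\mathcal B$ by a factor $1+o(1)$. We thus write $n=L\nu$ and $\gamma=q/n$ for the rest of the section, and set
$$\mu=\sqrt\gamma+\gamma,\qquad \mu_0=\min(1,\sqrt\gamma)\asymp L^{-1/2}.$$

Unmarked norms are Euclidean or operator norms. In this section, $X=O(a)$ means that $(\mathbb E\|X\|^r)^{1/r}/a$ is eventually bounded for each fixed $r$, uniformly in sample and spike indices. The notation $o(a)$ means that this ratio tends to zero. Such estimates can be multiplied, by Hölder's inequality. The indicator of an event of vanishing probability is $o(1)$.

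We use three standard facts about an $a\times b$ standard complex Gaussian matrix $G$ [23], [24]:

- $\mathbb P(\|G\|>\sqrt a+\sqrt b+t)\le e^{-t^2}$;
- $GG^H/b-I=O(\sqrt{a/b}+a/b)$;
- $(GG^H/b)^{-1}=O(1)$ if $a/b\to0$.

### B. Effect of the normalization

Proposition 1 compares $S$ with a Gaussian sample covariance matrix.

**Proposition 1.** *Up to a deterministic positive factor, $S=R^{1/2}\Gamma R^{1/2}$ with*
$$\Gamma=\Gamma^0+\sum_{i=1}^kc_iu_iu_i^H+E,\qquad \Gamma^0=\frac1n\sum_{j\ \mathrm{active}}\xi_j\xi_j^H .$$
*The $c_i$ are deterministic, and*
$$c_i=o(\kappa_i),\quad E=o(\mu),\quad EU=o(\sqrt\gamma),\quad U^HEU=o(\mu_0),\quad (U^H\Gamma U)^{-1}=O(1).$$

*Proof.* **Weights.** Fix a group. Let $\Pi_0$ project onto the orthogonal complement of its pilots, and let $H=U\Sigma U^H$. The pilot matrix can be written $U\Sigma^{1/2}G_1+G_2$, with $G_1,G_2$ standard Gaussian. Thus $\Pi_0U\Sigma^{1/2}=-\Pi_0G_2G_1^\dagger$, and
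$$\Pi_0H\Pi_0=O(p/m)\quad\text{for every }\Sigma .$$

Let $F=\operatorname{tr}(\Pi_0H)$, so that $F=O(kp/m)=o(p)$. Deleting one pilot adds a rank-one projector to $\Pi_0$. By the same estimate with $m-1$ pilots, this changes $F$ by $O(p/m)$. Burkholder's inequality for the Doob martingale of $F$ gives $F-\mathbb EF=O(p/\sqrt m)$.

Given the pilots, $D_j$ is a weighted sum of $p-m$ independent standard exponential variables, with mean $p-m+F$. The coefficients are the nonzero eigenvalues of $\Pi_0R\Pi_0$. They are all at least one, and at most $k$ differ from one. Hence
$$D_j-(p-m+F)=O(\sqrt p+\sqrt k\,p/m)=O(pN^{-1/2}),\qquad p/D_j=O(1).$$

Put $w_j=\mathbb ED_j/D_j$. Since $m\ge\sqrt N$, both $w_j-1$ and $w_j^{-1}-1$ are $O(N^{-1/4})$. Their maxima in absolute value over a group are $O(N^{-1/5})$.

**Mean.** Set $\Gamma=n^{-1}\sum_jw_j\xi_j\xi_j^H$. Its mean commutes with every unitary matrix that commutes with $R$, so
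$$\mathbb E\Gamma=I+c_0\Pi+\sum_ic_iu_iu_i^H,\qquad c_0,c_i=O(N^{-1/4}).$$
Dividing all weights by $1+c_0$ preserves these estimates, so we may assume $c_0=0$. For $\sigma_i\ge1$ we already have $c_i=o(\kappa_i)$.

Suppose $\sigma_i<1$. For a unit vector $u_0$ in the range of $\Pi$,
$$c_i=\mathbb E\big[w_j(|u_i^H\xi_j|^2-|u_0^H\xi_j|^2)\big].$$
Now $D_j$ is the minimum of $y^HRy$ over $y\in\xi_j+\operatorname{span}\{\xi_l:l\text{ a pilot}\}$. Replace $R$ by $R^\circ=R-\sigma_iu_iu_i^H$, and call the new minimum $D^\circ$ and the minimizer $y^\circ$. Then
$$D^\circ\le D_j\le D^\circ(1+\sigma_iY),\qquad Y=|u_i^Hy^\circ|^2/D^\circ\le1 .$$

The matrix $R^\circ$ is the identity on the span of $u_i$ and the range of $\Pi$. Unitary invariance on this space shows that $\mathbb EY\le1/q$. It also shows that the expression for $c_i$ vanishes when $w_j$ is replaced by $w_jD_j/D^\circ$, a constant multiple of $1/D^\circ$. These two weights differ by at most $\sigma_iw_jY$. Cauchy-Schwarz gives $c_i=O(\sigma_i/\sqrt q)=o(\kappa_i)$.

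**Fluctuations.** The matrices $E_l=\nu^{-1}\sum_{j\in\text{group }l}(w_j-1)\xi_j\xi_j^H$ are independent and identically distributed. Bounding $|w_j-1|$ by its maximum gives
$$E_l=O(N^{-1/5}p/\nu),\quad E_lU=O(N^{-1/5}\sqrt{p/\nu}),\quad U^HE_lU=O(N^{-1/5}).$$
We have $E=L^{-1}\sum_l(E_l-\mathbb EE_l)$. If $L=1$, then $p/\nu\asymp\gamma$ and the claims on $E$ follow.

If $L\ge2$, then $N=p\asymp\nu$ and $\gamma\asymp1/L$. By symmetrization and the noncommutative Khintchine inequality [25], centering and averaging $L$ independent copies of a matrix of size at most $p$ multiplies its $L^r$ norm, $r\ge2$, by at most $C_r\sqrt{\log(p)/L}$. The claims follow because $p^{-1/5}\sqrt{\log p}\to0$.

Finally, $U^H\Gamma U$ is an average over the groups of matrices with inverse $O(1)$, and $X\mapsto\|X^{-1}\|$ is convex on positive definite matrices. ∎

### C. Risk of the estimator

**Proposition 2.** *Part (ii) of the Theorem holds.*

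*Proof.* Normalize $S$ as in Proposition 1. Put
$$W=\Pi\Gamma^0\Pi,\qquad \Gamma_2=\Pi\Gamma\Pi=W+o(\mu),\qquad a_i=\Pi\Gamma^0u_i .$$
Both $\|W\|$ and $\|\Gamma_2\|$ are at most $(1+\sqrt\gamma)^2+o(\mu)$. Given $W$, the $a_i$ are independent $\mathcal{CN}(0,W/n)$ vectors, so $a_i=O(\sqrt\gamma)$. Since $\Pi S\Pi=\Gamma_2$, interlacing gives
$$\|\widehat\Pi S\|\le\|\Gamma_2\|.\tag{4}$$

**Step 1: a bound of the right order.** Let $v$ be a unit vector in the range of $\widehat\Pi$. Both $\Gamma^{1/2}R^{1/2}v$ and $\Gamma^{1/2}\Pi v$ have norm at most $\|\Gamma_2\|^{1/2}$. The vector $R^{1/2}v-\Pi v$ lies in $\operatorname{span}(U)$, so its squared norm is at most $4\|\Gamma_2\|\,\|(U^H\Gamma U)^{-1}\|$. Therefore
$$\widehat\Pi R^{1/2}=O(1+\sqrt\gamma).\tag{5}$$

Next, $U^H\Gamma^0U-I=O(\sqrt{k/n})=o(\mu_0)$, and $(1+\sqrt\gamma)\mu_0\le2\sqrt\gamma$. Apply Proposition 1 to $Su_i=\sqrt{\lambda_i}R^{1/2}\Gamma u_i$, using (5) for the error in $\operatorname{span}(U)$. This gives
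$$\widehat\Pi Su_i=\widehat\Pi\big[\lambda_i(1+c_i)u_i+\sqrt{\lambda_i}\,a_i\big]+o(\sqrt{\lambda_i\gamma}).\tag{6}$$

If $\gamma\le1$, then (4), (6) and $\lambda_ic_i=o(\sigma_i)$ give $\widehat\Pi u_i=O(\sqrt{\lambda_i\gamma}/\sigma_i)$. If $\gamma\ge1$, the same bound follows from (5). Since $\rho_i\ge\frac12\min(1,\lambda_i\gamma/\sigma_i^2)$, we obtain
$$\widehat\Pi u_i=O(\sqrt{\rho_i}).\tag{7}$$

**Step 2: resolvents.** Fix $\eta\in(0,1)$, on which constants may now depend. Call $i$ *strong* if $\rho_i\le1-\eta$, that is, if $(1-\eta)\sigma_i^2\ge\gamma+\eta\sigma_i\gamma$. For such $i$, put $\ell_i=\lambda_i(1+\gamma/\sigma_i)$. Then
$$\mu\lesssim\sigma_i,\qquad \rho_i\asymp\frac{\lambda_i\gamma}{\sigma_i^2},\qquad \ell_i-(1+\sqrt\gamma)^2=\frac{(\sigma_i-\sqrt\gamma)^2}{\sigma_i}\gtrsim\sigma_i .$$

With probability tending to one, $\ell_i-\|W\|$ and $\ell_i-\|\Gamma_2\|$ therefore exceed a fixed positive multiple of $\sigma_i$ for all strong $i$. Set $G_i=(\ell_iI-W)^{-1}$ when this holds for $W$, and $G_i=0$ otherwise. Thus $\|G_i\|\lesssim1/\sigma_i$ surely. We claim that
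$$\frac{\operatorname{tr}WG_i}n=\frac\gamma{\sigma_i}(1+o(1)),\qquad \frac{\operatorname{tr}WG_i^2}n=\frac\gamma{\sigma_i^2-\gamma}(1+o(1)).\tag{8}$$

The ratios of the two sides are $O(1)$, so convergence in probability suffices. For any sequence of strong indices, we may pass to a subsequence in one of four cases.

- If $\sigma_i/\mu\to\infty$, then $\ell_iI-W=\sigma_iI+O(\mu)$ on the range of $\Pi$, and $\operatorname{tr}W/n=\gamma(1+o(1))$.
- If $\gamma\to\infty$ and $\sigma_i\asymp\gamma$, the $n$ nonzero eigenvalues of $W$ are $\gamma(1+o(1))$, and $\ell_i-\gamma\sim\sigma_i$.
- If $\gamma$ and $\sigma_i$ have finite positive limits, the Marchenko-Pastur theorem [26] applies. The limit of $n^{-1}\operatorname{tr}W(\ell I-W)^{-1}$ at $\ell=(1+\sigma)(1+\gamma/\sigma)$, $\sigma>\sqrt\gamma$, is $\gamma/\sigma$. Its derivative in $\ell$ is $-\gamma/(\sigma^2-\gamma)$.
- If $\gamma\to0$ and $\sigma_i/\sqrt\gamma\to s\in(1,\infty)$, the spectral law of $(W-I)/\sqrt\gamma$ on the range of $\Pi$ tends to the semicircle law [26]. Moreover, $(\ell_i-1)/\sqrt\gamma\to s+1/s$. The semicircle integrals of $(s+1/s-x)^{-1}$ and of its square are $1/s$ and $1/(s^2-1)$.

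Each case gives (8).

**Step 3: approximate eigenvectors.** We have $\|W\|_F/n=O(\gamma/\sqrt N)$. For any $W$-measurable $M$ with $\|M\|\le1$, the moment bound for Gaussian quadratic forms then gives
$$a_j^HMa_i=\delta_{ij}\operatorname{tr}(WM)/n+O(\gamma/\sqrt N).$$
For strong $i$, set $h_i=\sqrt{\lambda_i}\,G_ia_i=O(\sqrt{\rho_i})$. This vector lies in the range of $\Pi$. By (8),
$$a_j^Hh_i=\frac{\sqrt{\lambda_i}\,\gamma}{\sigma_i}\big[\delta_{ij}(1+o(1))+O(N^{-1/2})\big],\tag{9}$$
and, when $j$ is also strong,
$$h_j^Hh_i=\delta_{ij}\frac{\rho_i}{1-\rho_i}(1+o(1))+O\big(\sqrt{\rho_i\rho_j/N}\big).\tag{10}$$

Since $u_j^H\Gamma^0h_i=a_j^Hh_i$ and $k/N\to0$, Proposition 1 and (9) give
$$\Pi\Gamma h_i=Wh_i+o(\mu\sqrt{\rho_i}),\qquad UU^H\Gamma h_i=\frac{\sqrt{\lambda_i}\,\gamma}{\sigma_i}u_i+o(\sqrt{\gamma\rho_i}).$$
By (5),
$$\widehat\Pi Sh_i=\widehat\Pi\big[Wh_i+\lambda_i\gamma\sigma_i^{-1}u_i\big]+o(\mu\sqrt{\rho_i}).$$

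Add (6), and bound the term containing $c_i$ by (7). On the event of Step 2 we have $Wh_i+\sqrt{\lambda_i}a_i=\ell_ih_i$, so
$$(S-\ell_iI)\widehat\Pi(u_i+h_i)=o(\sigma_i\sqrt{\rho_i}).$$
Using (4) on that event, and (7) on its complement, we conclude that
$$\widehat\Pi(u_i+h_i)=o(\sqrt{\rho_i}).\tag{11}$$

**Step 4: principal angles.** For strong $i$, put $z_i=\rho_iu_i-(1-\rho_i)h_i$ and $\bar\rho_i=\rho_i$. Otherwise put $z_i=u_i$ and $\bar\rho_i=1$. Let $Z=[z_1,\dots,z_k]$. By (11), $\widehat\Pi u_i-\widehat\Pi z_i=o(\sqrt{\rho_i})$.

By (10), the diagonal entries of $Z^HZ$ are $\bar\rho_i+o(\rho_i)$. Its off-diagonal part has Frobenius norm $O(N^{-1/2}\sum_i\rho_i)$, hence trace norm $O(\sqrt{k/N}\sum_i\rho_i)$. As $Z^H\widehat\Pi Z\preceq Z^HZ$, it follows that
$$U^H\widehat\Pi U\preceq\operatorname{diag}(\bar\rho_i)+\Delta,\qquad \mathbb E\|\Delta\|_1=o\Big(\sum_i\rho_i\Big)=o(\mathcal B),$$
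where $\|\cdot\|_1$ is the trace norm.

Order the principal angles $\theta_i$ in the same way as the $\bar\rho_i$. Weyl's monotonicity theorem and Lidskii's inequality give $\sum_i(\sin^2\theta_i-\bar\rho_i)_+\le\|\Delta\|_1$. Both inequalities in (2), with $t=\eta$, now yield
$$\mathbb E\|\Theta\|_F^2\le(1-\sqrt\eta)^{-4}\mathcal B+o(\mathcal B).$$
Since $\eta$ is arbitrary, the result follows. ∎

## IV. Lower bounds for spiked elliptical distributions

In this section, $U$ is uniform, $n$ is the full sample size, and $C$ and the constants in $O(\cdot)$ are absolute.

### A. Reduction to one spike

Fix $i$ and condition on the other columns of $U$. Then $u=u_i$ is uniform on the unit sphere of their orthogonal complement $\mathcal E$, which has dimension $q+1$. Whitening the known spikes gives samples with scatter matrix $I_p+\sigma uu^H$. We drop the index $i$ from $\sigma,\lambda,\kappa,\rho$.

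We also reveal $y=\sqrt t\,u+z$, where $t\ge0$ and $z$ is an independent standard complex Gaussian vector in $\mathcal E$. The data $\mathcal D=(x_1,\dots,x_n,y)$ have density
$$f_u\propto e^{-\|y-\sqrt tu\|^2}\prod_jg(Q_u(x_j)),\qquad Q_u(x)=\|x\|^2-\kappa|u^Hx|^2 .$$

Let $\Pi_u$ project onto $\mathcal E\cap u^\perp$. The derivative of $\log f_u$ with respect to $u$, in a direction $h$ in that space, is $2\operatorname{Re}h^Hs_u$, where
$$s_u=\kappa\Pi_uT_uu+\sqrt t\,\Pi_uy,\qquad T_u=\sum_j\phi(Q_u(x_j))\,x_jx_j^H .$$

In the notation of Section II-A,
$$\Pi_uT_uu=\sqrt\lambda\sum_j\chi_j\Pi_u\omega_j\omega_j^Hu,\qquad u^HT_uu=\lambda\sum_j\chi_j|u^H\omega_j|^2.\tag{12}$$
Given $u$, the vectors $\Pi_u\omega_j\omega_j^Hu$ are independent and centered, with mean squared norm $q/(p(p+1))$. Also, $|u^H\omega_j|^2$ has law $\mathrm{Beta}(1,p-1)$. Consequently,
$$\begin{gathered}\mathbb E\|\Pi_uT_uu\|^2=n\lambda\alpha q,\qquad \mathbb E\|\Pi_uy\|^2=q,\\ \mathbb E(u^HT_uu-n\lambda)^2\le2n\alpha\lambda^2 .\end{gathered}\tag{13}$$

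Proposition 3 records the effect of curvature on the score.

**Proposition 3.** *For $a\in\mathcal E$, a smooth complex function $F$ on the sphere, and a Hermitian matrix $A$,*
$$\big|\mathbb E[F(u)\,a^H(s_u-qu)\mid\mathcal D]\big|\le C\|a\|\sup\|\nabla F\|,\tag{14}$$
$$\operatorname{Re}\mathbb E[u^HAs_u\mid\mathcal D]=\mathbb E[q\,u^HAu-\operatorname{tr}(A\Pi_u)\mid\mathcal D].\tag{15}$$
*In particular, $\mathbb E[s_u\mid\mathcal D]=q\,\mathbb E[u\mid\mathcal D]$.*

*Proof.* The posterior density is proportional to $f_u$. For a smooth field $V$ with $V(u)$ in the range of $\Pi_u$, the divergence theorem gives
$$\mathbb E[2\operatorname{Re}V^Hs_u+\operatorname{div}V\mid\mathcal D]=0.$$

The field $\Pi_ua$ equals $\nabla\operatorname{Re}(u^Ha)-\mathrm iu\operatorname{Im}(u^Ha)$. On the sphere of real dimension $2q+1$, its divergence is
$$-(2q+1)\operatorname{Re}(u^Ha)+\operatorname{Re}(u^Ha)=-2q\operatorname{Re}(u^Ha).$$
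For real $F$, taking $V=F\Pi_ua$ and $V=\mathrm iF\Pi_ua$ proves (14). The complex case follows by linearity.

For (15), compress $A$ to $\mathcal E$ and take $V=\Pi_uAu=\frac12\nabla(u^HAu)$. The function $u^HAu-\operatorname{tr}A/(q+1)$ is a spherical harmonic of degree two, with Laplace eigenvalue $-4(q+1)$. Hence $\operatorname{div}V=-2[q\,u^HAu-\operatorname{tr}(A\Pi_u)]$. ∎

### B. Inequalities

**Proposition 4.** *For any estimator, let $e_i$ be as in (3) and $e=\sum_ie_i$. Then*
$$\arcsin\sqrt{e_i}\ \ge\ (1-\sqrt{e/q})\arctan\sqrt{b_i}.\tag{16}$$
*Consequently, $\mathcal R\ge\mathcal A/(1+\sqrt{\mathcal A/q})^2$.*

*Proof.* Take $t=0$ and $A=\widehat P$ in (15), and average over all variables. We have $\Pi_u=\Pi$ and $\mathbb E\operatorname{tr}(\widehat P\Pi)=e\le\min(k,q)$. Moreover,
$$\mathbb E\|\Pi\widehat Pu\|^2\le\mathbb E\big[u^H\widehat Pu-(u^H\widehat Pu)^2\big]\le e_i(1-e_i),$$
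and (13) gives $\mathbb E\|s_u\|^2=q^2/b_i$. By Cauchy-Schwarz,
$$1-e_i-e/q\le\sqrt{e_i(1-e_i)/b_i}.$$

With $e_i=\sin^2\vartheta$ and $b_i=\tan^2\beta$, this reads
$$\cos\vartheta\,\sin(\beta-\vartheta)\le(e/q)\sin\beta .$$
If $\vartheta\ge\beta$, (16) is immediate. Otherwise write $\vartheta=(1-s)\beta$ with $0<s\le1$. Then $\cos\vartheta\ge\sin(s\pi/2)\ge s$ and $\sin(s\beta)\ge s\sin\beta$. Thus $s^2\le e/q$, which proves (16).

Let $\bar r\ge e$ be the average risk of the estimator. By (3) and (16), $\sqrt{\bar r}\ge(1-\sqrt{\bar r/q})\sqrt{\mathcal A}$. Rearranging gives the last claim. ∎

Proposition 4 does not detect the transition at $\sigma=\sqrt\gamma$. The next result does.

**Proposition 5.** *If $\varepsilon\le1/2$ and $\lambda_i\le\varepsilon^{-1/4}$, every estimator satisfies $e_i\ge\rho_i-C\varepsilon^{1/12}$.*

*Proof.* The assumptions give $q\ge p/2$, $1/p\le\varepsilon$, $\alpha\le3/2$ and $\operatorname{Var}\chi\le3\varepsilon p^2$. Set
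$$\Lambda=\kappa(n\sigma+q)/q,\qquad \tau=p\,\varepsilon^{1/3}.$$
Then $1/\rho=\max(1,\Lambda)$, $n\kappa^2\lambda\le\Lambda q$ and $1/\tau\le k/\tau\le\varepsilon^{2/3}$.

**Step 1: the side observation.** Let
$$\bar u=\mathbb E[u\mid\mathcal D],\quad M=\mathbb E[uu^H\mid\mathcal D],\quad K=M-\bar u\bar u^H,\quad r=\mathbb E\|\bar u\|^2 .$$
Suppose that a bounded real vector $X$ is observed as $\sqrt sX$ plus standard Gaussian noise. The derivative in $s$ of its minimum mean squared error is then minus the expected squared Frobenius norm of its posterior covariance [27].

Apply this given the samples, to the real and imaginary parts of $u$, with $s=2t$. The real covariance has squared norm at least $\frac12\|K\|_F^2$, so $\int_0^\tau\mathbb E\|K\|_F^2\,dt\le1$. Fix $t\le\tau$ with $\mathbb E\|K\|_F^2\le1/\tau$. Then
$$1-e_i=\mathbb E\operatorname{tr}(\widehat PM)\le r+\sqrt{k/\tau}\le r+\varepsilon^{1/3}.\tag{17}$$
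It remains to bound $r$.

**Step 2: replicas.** Draw $v,w$ independently from the posterior. Given $\mathcal D$, the vectors $u,v,w$ are independent and identically distributed. In particular, (13) and (14) hold for each of them. Define
$$v_\perp=\Pi_uv,\qquad \zeta(x)=\frac{\operatorname{Re}[(x^Hv_\perp)(u^Hx)]}{Q_u(x)}.$$

Proposition 3 gives $\mathbb E\,v^Hs_u=qr$. In the first sum of (12), replace $\chi_j$ by its mean $p$. This changes $s_u$ by a vector of mean squared norm
$$\frac{n\kappa^2\lambda q\operatorname{Var}\chi}{p(p+1)}\le3\Lambda\varepsilon q^2.$$
Therefore
$$qr=\kappa p\sum_j\mathbb E\zeta(x_j)+O\big(q\sqrt{\Lambda\varepsilon}+\sqrt{\tau q}\big).\tag{18}$$

**Step 3: integration by parts in the data.** For fixed $u,v$, consider the field
$$V(x)=v_\perp(u^Hx)-\zeta(x)x$$
on $\mathbb C^p\setminus\{0\}$. Its linear part is traceless and $\zeta$ is homogeneous of degree zero, so its real divergence is $-2p\zeta$. For a unit vector $a\in\mathcal E$, direct differentiation gives
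$$-\tfrac12\,\mathrm DQ_a(x)[V]=\kappa\operatorname{Re}[(a^Hv_\perp)\,u^Hxx^Ha]+(Q_a-Q_u)\zeta .\tag{19}$$
This vanishes for $a=u$. Thus $V$ is tangent to the level sets of $Q_u$.

The joint density of $(u,v,\mathcal D)$ is $f_uf_v/\bar f$, where $\bar f=\int f_a\,da$. A derivative of $\log\bar f$ in the data is the posterior mean of the same derivative of $\log f_w$. Apply the divergence theorem in $x_j$ on a shell between two level sets of $Q_u$. There is no boundary term. Letting the shell exhaust $\mathbb C^p\setminus\{0\}$ gives
$$2p\,\mathbb E\zeta(x_j)=\mathbb E\big[\mathrm D_{x_j}\log f_v[V]-\mathrm D_{x_j}\log f_w[V]\big].\tag{20}$$
The limit is justified because $\|x\|^2/\lambda\le Q_a\le\|x\|^2$. Indeed, $\zeta$ is then bounded, and each derivative is bounded by a multiple of the integrable variable $|Q_a\phi(Q_a)|$.

To control the last term of (19), let
$$Y=\max_{a\in\{u,v,w\}}|a^Hx_j|^2/\|x_j\|^2.$$
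Each ratio is at most $|a^Hx_j|^2/Q_a$, which is $\lambda$ times a $\mathrm{Beta}(1,p-1)$ variable. Hence $\mathbb EY^4\le72\lambda^4/p^4$. Also $|\zeta|\le2\lambda Y$ and $|Q_a-Q_u|\le\kappa\lambda YQ_a$. For $a\in\{v,w\}$, Cauchy-Schwarz gives
$$\mathbb E|\phi(Q_a)(Q_a-Q_u)\zeta|\le2\kappa\lambda^2(\mathbb E\chi^2\,\mathbb EY^4)^{1/2}\le C\kappa\lambda^4/p .$$
Summing (20) over $j$, we obtain
$$p\sum_j\mathbb E\zeta(x_j)=\kappa\operatorname{Re}\mathbb E\big[(v^Hv_\perp)u^HT_vv-(w^Hv_\perp)u^HT_ww\big]+O(n\kappa\lambda^4/p).\tag{21}$$

**Step 4: removing the generator.** For $a\in\{v,w\}$, the decomposition $u=aa^Hu+\Pi_au$ gives
$$\kappa u^HT_aa=\kappa(u^Ha)(a^HT_aa)+u^Hs_a-\sqrt t\,u^H\Pi_ay .$$
Multiply by $a^Hv_\perp$ and take expectations. Use (13) on the first and third terms.

On the second term, use (14) conditionally on $\mathcal D$ and the other two replicas. The test function is $F(v)=1-|u^Hv|^2$ when $a=v$, and $F(w)=w^Hv_\perp$ when $a=w$. Both have bounded gradients. We get
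$$\kappa\,\mathbb E[(a^Hv_\perp)u^HT_aa]=(n\sigma+q)\,\mathbb E[(a^Hv_\perp)(u^Ha)]+O(\sigma\sqrt n+\sqrt{\tau q}+1).$$
Combining this with (18) and (21) yields
$$r=\Lambda J+O\Big(\sqrt{\Lambda\varepsilon}+\sqrt{\tau/q}+\Lambda\lambda^3/p+\sqrt{\Lambda\lambda/q}+1/q\Big)=\Lambda J+O(\varepsilon^{1/6}/\rho),\tag{22}$$
where
$$J=\operatorname{Re}\mathbb E[(v^Hv_\perp)(u^Hv)-(w^Hv_\perp)(u^Hw)].$$

**Step 5: a quadratic inequality.** Expanding $v_\perp=v-u(u^Hv)$ and using conditional independence,
$$J=r-\mathbb E[\bar u^HM\bar u]-\operatorname{Re}\mathbb E\big[|u^Hv|^2\,u^H(v-\bar u)\big].$$
Since $M\succeq\bar u\bar u^H$, we have $\mathbb E[\bar u^HM\bar u]\ge r^2$. The last term has modulus at most $(\mathbb E\,u^HKu)^{1/2}\le\tau^{-1/4}\le\varepsilon^{1/6}$.

As $r-r^2\ge0$ and $\rho\Lambda\le1$, (22) implies
$$\rho r\le r-r^2+C\varepsilon^{1/6}.$$
Hence $r\le1-\rho+C\varepsilon^{1/12}$, and (17) completes the proof. ∎

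The two inequalities cover complementary ranges of the parameters.

**Proposition 6.** *Every estimator satisfies $e_i\ge(1-C\varepsilon^{1/24})\rho_i$ for all $i$. Part (i) of the Theorem holds.*

*Proof.* By enlarging $C$, we may assume that $\varepsilon$ is small. By (16), $e\le k$ and the concavity of the sine,
$$e_i\ge\frac{(1-\sqrt{k/q})^2}{1+1/b_i}.$$
With $\Lambda$ as above,
$$1+\frac1{b_i}=1+\alpha(\Lambda-\kappa)\le(1+\varepsilon)\Big(\Lambda+\frac1\lambda\Big)\le\frac{(1+\varepsilon)(1+\rho/\lambda)}\rho .$$
This proves the first claim when $\rho/\lambda\le\varepsilon^{1/24}$. Otherwise $\rho>\varepsilon^{1/24}$ and $\lambda<\varepsilon^{-1/24}$, and it follows from Proposition 5.

Now (3) and (2) give $\mathcal R\ge(1-C\varepsilon^{1/48})\mathcal B$. The other bound in (i) is Proposition 4. ∎

### C. Minimax risk and total error

**Corollary 1.** *Part (iii) of the Theorem holds.*

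*Proof.* Sufficiency follows from Propositions 2 and 6.

For necessity, first take all $\sigma_i\le\sqrt\gamma$, so that $\mathcal B=k\pi^2/4$. A uniformly random subspace has $\mathbb E\operatorname{tr}(U^H\widehat\Pi U)=k(1-k/p)$. Since $\psi(x)\le\pi^2x/4$, we get $\mathcal R\le(1-k/p)\mathcal B$. Thus $k/p\to0$ is necessary.

Next fix $p,k,g$, take $\Sigma=I_k$, and let $n\to\infty$. Then $\mathcal B\sim\alpha\sum_ib_i$. The model is a regular parametric model on the Grassmann manifold, and its inverse Fisher information has trace $\sum_ib_i$.

The leading eigenspace of $\sum_jx_jx_j^H/\|x_j\|^2$ is $\sqrt n$-consistent in every $L^r$, by boundedness of the summands and the Davis-Kahan inequality. Le Cam's one-step construction turns it into an asymptotically efficient estimator [28, Sec. 2.5]. Keep this correction only when it moves the estimate by at most $T/\sqrt n$. The rescaled loss is then uniformly integrable, uniformly in $U$. Averaging over $U$ and letting $n$ and then $T$ tend to infinity gives $\limsup_n\mathcal R/\mathcal B\le1/\alpha$.

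Choosing $n$ large enough for each $(p,k,g)$ shows that $\limsup\alpha\le1$ is necessary. Since $\alpha\ge p/(p+1)$, this means $\alpha\to1$. ∎

We turn to the total error, where $\Sigma$ ranges over all Hermitian positive definite $k\times k$ matrices. Let $\delta$ be the distance of the affine-invariant metric in [1, Def. 1]. Given the singular value decomposition $U^H\widehat U=O\cos(\Theta)\widehat O^H$, the divergence of [1] is
$$d=\|\Theta\|_F^2+\delta^2(\Sigma,\widetilde\Sigma),\qquad \widetilde\Sigma=O\widehat O^H\widehat\Sigma\widehat OO^H .$$

Let $F_\Sigma$ be the Fisher information for $\Sigma$ with $U$ fixed, in an orthonormal basis. It does not depend on $U$. The conjecture in [1] is that, up to curvature terms,
$$\mathbb E\,d\ge\operatorname{tr}\widetilde F^{-1}=\operatorname{tr}F_\Sigma^{-1}+\sum_ib_i .$$

**Corollary 2.** *Suppose that, for every $U$ and all $\Sigma'$ near $\Sigma$, the Riemannian logarithm satisfies $\mathbb E_{U,\Sigma'}\log_{\Sigma'}\widetilde\Sigma=0$, and $\mathbb E_{U,\Sigma'}\delta^2(\Sigma',\widetilde\Sigma)$ is bounded in $\Sigma'$. Then*
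$$\int\mathbb E_{U,\Sigma}[d]\,dU\ \ge\ \operatorname{tr}F_\Sigma^{-1}+\mathcal R\ \ge\ \operatorname{tr}F_\Sigma^{-1}+\frac{\mathcal A}{(1+\sqrt{\mathcal A/q})^2}.$$
*For fixed $p,k,\Sigma,g$, the right side is $(1-O(n^{-1/2}))\operatorname{tr}\widetilde F^{-1}$, with a constant depending on these parameters. For unitarily equivariant estimators, the bound holds at every $U$.*

*Proof.* For fixed $U$, the matrix $\widetilde\Sigma$ is a statistic. The parameter space of $\Sigma$ is a simply connected symmetric space of nonpositive curvature. The Hessian of $\frac12\delta^2(\cdot,\widetilde\Sigma)$ therefore lies between $I$ and a constant times $(1+\delta)I$. Let $\mathsf H\succeq I$ be its expectation at $\Sigma$, and let $\mathsf s$ be the score for $\Sigma$.

Differentiating the unbiasedness condition in a parallel frame gives
$$\mathbb E[(\log_\Sigma\widetilde\Sigma)\,\mathsf s^T]=\mathsf H.$$
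The density may be differentiated under the expectation because the model is differentiable in quadratic mean and the second moments are locally bounded [29, Sec. I.7]. The logarithm may be differentiated because the Hessian bound makes its difference quotients uniformly integrable.

By Cauchy-Schwarz,
$$\mathbb E\,\delta^2(\Sigma,\widetilde\Sigma)\ge\operatorname{tr}(\mathsf HF_\Sigma^{-1}\mathsf H)\ge\operatorname{tr}F_\Sigma^{-1}.$$
The average of $\mathbb E\|\Theta\|_F^2$ is at least $\mathcal R$, and Proposition 4 applies. Finally, $b_i\asymp1/n$ and $\mathcal A=(1+O(1/n))\sum_ib_i$ for fixed parameters. ∎

## V. Numerical illustration

The table evaluates the closed-form expressions per spike, for $\gamma=1$, $\alpha=1$ and $\Sigma=\sigma I_k$. No simulation is involved.

| $\sigma$ | 0.5 | 1 | 2 | 5 | 50 |
|---|---|---|---|---|---|
| Cramér-Rao value $b_i$ in (1) | 6 | 2 | 0.750 | 0.240 | 0.0204 |
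| Curvature-corrected value $\mathcal A/k$ | 1.400 | 0.913 | 0.509 | 0.208 | 0.0201 |
| Limiting minimax risk $\mathcal B/k$ | 2.467 | 2.467 | 0.617 | 0.215 | 0.0201 |

The three values agree for strong spikes. At $\sigma=1$, no estimator reaches (1) uniformly in $U$ when the dimension is large. At $\sigma=2$, the estimator of Definition 1 falls below (1) by about 18%.

Bias does not explain this gap. The estimator is unitarily equivariant, so its law is invariant under $I-2\Pi$, which acts as the geodesic symmetry at $\operatorname{span}(U)$. Its law is also absolutely continuous with respect to its law under $R=I$, which is uniform, so it avoids the cut locus almost surely. Its Grassmann logarithm therefore has mean zero. The curvature terms left out of (1) are of leading order in this regime.

## VI. Conclusions and perspectives

For $k=o(\min(n,p))$ and $\alpha\to1$, the minimax subspace risk is $(1+o(1))\sum_i\arcsin^2\sqrt{\rho_i}$, whatever the aspect ratio and the spikes. To first order, heavy tails cost nothing, and neither does ignorance of the generator or of the signal eigenvalues.

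The exponent $1/48$ has not been optimized, and no rate is proved for the upper bound. In small dimensions, Proposition 4 is the numerically useful inequality. We have not determined the exact risk when $k$ is proportional to $\min(n,p)$, or in high dimension when $\alpha$ stays away from one.
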